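# The Effective Dimension of Hessian Inclusions in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many point values are needed to enclose the global minimum of a function of $n$ variables to within $\varepsilon$, given an interval inclusion for its Hessian. Only evaluations are counted, not arithmetic. For inclusions that record just the signs and zeros of the mixed derivatives, with unit magnitudes, the number lies between $(1300n^7\varepsilon)^{-\kappa/4}$ and $\mathcal O((9n^3/\varepsilon)^{8\kappa+5})$. Here $\kappa$ is the largest number of disjoint odd cycles, in an associated signed graph, that each meet a common clique twice. A family of such inclusions therefore admits a polynomial bound exactly when $\kappa$ is bounded. For Lebesgue almost every inclusion, we show that the optimal exponent of $\varepsilon^{-1/2}$ is the supremum of the Hausdorff dimensions of the possible sets of minimizers.

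## 1 Introduction

A deterministic method for

$$\min\ f(\boldsymbol x)\qquad\text{for}\quad \boldsymbol x\in\boldsymbol X=[0,1]^n$$

must exclude low values at points it never visits. Interval methods do this with inclusions for derivatives. With a quadratically convergent form and $\ell$ boxes, the standard worst-case bound on the excess width is $\mathcal O(\ell^{-2/n})$ [22], which is of little use unless $n$ is small.

Mentzer [17] attacked this dependence on $n$ by combining point values with gradient inclusions. His successive monotonicity test fixes one variable after another and so lowers the effective dimension. He suggested that such reductions may be decisive for large problems, and that Hessian bounds could strengthen them. This raises the question: *Given a Hessian inclusion, how far can any method lower the effective dimension?*

Our main result answers the question for sign information, up to absolute constant factors in the exponent and uniformly in $n$. The sign of a mixed derivative says that one gradient component is monotone in another variable. For every pattern of such monotonicities, one graph parameter controls the number of evaluations from above and from below.

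We then consider inclusions in general position, where magnitudes matter. There the effective dimension is a Hausdorff dimension. It can be linear in $n$ even though every matrix in the inclusion has a bounded number of nonpositive eigenvalues.

### 1.1 Hessian Inclusions

An *inclusion* is a symmetric $n\times n$ matrix $\mathbf H$ of compact intervals $H_{ab}=[\underline H_{ab},\overline H_{ab}]$. Let $\mathcal C(\mathbf H)$ be the class of $C^1$ functions on $\boldsymbol X$ with Lipschitz gradient whose Hessian lies in $\mathbf H$ almost everywhere. Equivalently, every difference quotient of $\nabla_a f$ in the variable $x_b$ lies in $H_{ab}$. We write $\underline f(\boldsymbol X)$ for the minimum of $f$.

A *method* knows $\mathbf H$, evaluates $f$ at adaptively chosen points, and returns an interval of width at most $\varepsilon$ containing $\underline f(\boldsymbol X)$. Arithmetic is exact. Let $\ell(\mathbf H,\varepsilon)$ be the least worst-case number of evaluations of a deterministic method on $\mathcal C(\mathbf H)$.

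**Definition.** The *effective dimension* of $\mathbf H$ is

$$d(\mathbf H)\doteq\limsup_{\varepsilon\to0}\ \frac{\log \ell(\mathbf H,\varepsilon)}{\log \varepsilon^{-1/2}} .$$

Thus $d(\mathbf H)$ takes the place of $n$ in the rate $\ell^{-2/n}$.

### 1.2 Known Rates

If every entry of $\mathbf H$ is $[-1,1]$, then $d(\mathbf H)=n$ [19]. For convex symmetric classes such as this one, adaptive sampling gives essentially no advantage; see [15] for the history and recent results. Sign information destroys the symmetry.

Two ways of escaping the exponential cost are known. If all mixed derivatives are nonpositive, then $f$ is submodular and polynomially many values suffice [2, 3]. The same holds when this condition can be reached by reflecting variables and fixing a bounded number of them; related measures of distance from submodularity appear in [24]. Alternatively, if the variables interact only in small groups, the terms of $f$ can be tabulated through its anchored decomposition [16]. Partial separability is exploited for black-box branch and bound in [8]. In the other direction, simple side constraints can make submodular minimization exponentially hard [13].

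We know of no earlier result that covers arbitrary sign patterns. We show that the two mechanisms, suitably nested, are enough whenever any method is polynomial.

### 1.3 Sign Patterns

We associate with $\mathbf H$ a signed graph $\Gamma$ on the variables. For $a\ne b$:

- there is an *even* edge $ab$, with sign $\sigma=+1$, if $H_{ab}$ contains negative numbers;
- there is an *odd* edge $ab$, with sign $\sigma=-1$, if $H_{ab}$ contains positive numbers.

An edge with sign $\sigma$ thus *permits* positive multiples of the term $-\sigma x_ax_b$. A path or cycle is odd if it has an odd number of odd edges. An entry of unknown sign gives two parallel edges, which form an odd cycle. A *clique* is a set of pairwise adjacent vertices, whatever the signs.

Reflecting a variable, $x_a\mapsto1-x_a$, reverses the signs of the edges at $a$ and preserves the parity of every cycle. A graph without odd cycles is *balanced*, and reflections can make all its edges even [11].

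**Definition.** The number $\kappa=\kappa(\mathbf H)$ is the largest $k$ for which there are a clique $Q$ and $k$ vertex-disjoint odd cycles of $\Gamma$, each containing at least two vertices of $Q$.

We call $\mathbf H$ a *unit inclusion* if each off-diagonal entry is $\{0\}$, $[0,1]$, $[-1,0]$ or $[-1,1]$, and each diagonal entry is $[0,1]$ or $[-1,1]$.

**Theorem 1** *There is an absolute constant $C$ such that, for every unit inclusion $\mathbf H$ and $0<\varepsilon\le1$,*

$$\big(1300\,n^7\varepsilon\big)^{-\kappa/4}\ \le\ \ell(\mathbf H,\varepsilon)\ \le\ C\,\big(9n^3/\varepsilon\big)^{8\kappa+5}. \tag{1.1}$$

*Moreover $\kappa/2\le d(\mathbf H)\le12\kappa+7$. Both upper bounds hold for every inclusion with $\overline H_{aa}\le1$ for all $a$. One third of the lower bound in (1.1) also holds for randomized methods that are correct with probability $2/3$ and receive the gradient and Hessian with each value.*

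**Corollary 2**

(i) *A family of unit inclusions has $\ell(\mathbf H,\varepsilon)$ bounded by a polynomial in $n$ and $1/\varepsilon$ if and only if $\kappa$ is bounded on the family.*

(ii) *Let $\mathbf H$ be any inclusion containing the zero matrix. Let $\kappa^\circ$ be the value of $\kappa$ after the variables with $\overline H_{aa}=0$ are deleted. Then $\kappa^\circ/2\le d(\mathbf H)\le12\kappa^\circ+7$.*

The lower bounds are proved in Section 2, and the upper bounds and the corollary in Section 3.

#### Example

| Pattern | $\kappa$ |
|---|---|
| Balanced | $0$ |
| No clique with more than $\omega$ vertices | $\le\omega/2$ |
| Any triangle-free pattern, with a private even clique of any size attached at each vertex | $\le1$ |
| All pairs joined by one odd edge (supermodular functions) | $\lfloor n/3\rfloor$ |
| An even clique on $a_1,b_1,\dots,a_k,b_k$, and further vertices $c_i$ with $c_ia_i$ even and $c_ib_i$ odd | $k=n/3$ |

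The third pattern is polynomial, although it can have large cliques and be far from balanced. The last needs exponentially many values at inverse polynomial accuracy, although it is only a submodular pattern with a forest added.

## 2 Lower Bounds

We use the classical device of hiding a narrow well [19].

**Lemma 3** *Let $f_0,\dots,f_M\in\mathcal C(\mathbf H)$. Suppose that, for $j\ge1$, the difference $f_j-f_0$ vanishes with its first two derivatives outside a set $U_j$, that these sets are disjoint, and that $\underline{f_j}(\boldsymbol X)<\underline{f_0}(\boldsymbol X)-\varepsilon$. Then $\ell(\mathbf H,\varepsilon)\ge M$. A randomized method as in Theorem 1 needs at least $M/3$ evaluations.*

**Proof.** No interval of width $\varepsilon$ is correct for both $f_0$ and $f_j$. The runs on these two functions coincide until a point of $U_j$ is evaluated. So the run on $f_0$ must enter every $U_j$, with probability at least $1/3$ in the randomized case. Sum over $j$. □

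Our wells have the form

$$h_{\boldsymbol\tau}(\boldsymbol t)=\frac{r^2}{6}\prod_i\psi\Big(\frac{t_i-\tau_i}{r}\Big),\qquad \psi(u)=\max(1-u^2,0)^3 . \tag{2.1}$$

Since $|\psi'|\le2$ and $|\psi''|\le6$, all second derivatives of $h_{\boldsymbol\tau}$ lie in $[-1,1]$. The function is $C^2$, equals $r^2/6$ at $\boldsymbol\tau$, and vanishes unless $\|\boldsymbol t-\boldsymbol\tau\|_\infty<r$.

The mixed derivatives of a well take both signs. It can be hidden only in a function whose mixed derivatives have the permitted signs with room to spare. That function must also have many minimizers. The odd cycles allow us to meet both requirements.

We use the rank bound of Barvinok and Pataki [5, 21]: a semidefinite program with $p$ linear equality constraints that attains its optimum has an optimal matrix of rank $\rho$ with $\rho(\rho+1)/2\le p$.

**Lemma 4** *Let $k=\kappa\ge1$. There are variables $t_i=x_{a_i}$, $1\le i\le k$, a subspace $L\subseteq\mathbf R^k$ of dimension at least $k/2$, and a quadratic form $q\ge0$ on $\mathbf R^n$ with the following properties.*

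(a) *For each $\boldsymbol\tau\in L$, the form $q$ has a zero $\boldsymbol x$ with $\boldsymbol t=\boldsymbol\tau$ and $\|\boldsymbol x\|_\infty\le\frac32\|\boldsymbol\tau\|_\infty$.*

(b) *Every cross term of $q$ is permitted by an edge of $\Gamma$, and the diagonal of $\nabla^2q$ is nonnegative.*

(c) *All entries of $\nabla^2q$ have absolute value at most $5n^7-1$. The entries indexed by $a_i,a_j$, including $i=j$, have absolute value at least $1$.*

**Proof.** Take a clique $Q$ and disjoint odd cycles $C_1,\dots,C_k$, with distinct vertices $a_i,b_i\in C_i\cap Q$. For each pair $u,v\in Q$ fix one edge and call its sign $\sigma_{uv}$. Abbreviate $\sigma_{a_ia_j}$ to $\sigma_{ij}$.

*Choice of arcs.* The two arcs of $C_i$ from $a_i$ to $b_i$ have opposite parity. So for either $s_i\in\{\pm1\}$ there is an arc whose edge signs have product $s_i$. Put $\xi(a_i)=1$ and $\xi(b_i)=s_i$.

Call a pair $\{i,j\}$ *rigid* if $\xi(u)\xi(v)\sigma_{uv}$ is the same for all four choices of $u\in\{a_i,b_i\}$ and $v\in\{a_j,b_j\}$. Rigidity forces $s_i=\sigma_{ij}\sigma_{b_ia_j}$ and $s_j=\sigma_{ij}\sigma_{a_ib_j}$. It therefore has probability at most $1/4$ when the $s_i$ are independent and uniform. Fix the $s_i$ so that at most $k(k-1)/8$ pairs are rigid.

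*Rigid pairs.* Minimize the trace of a positive semidefinite $k\times k$ matrix $P$ subject to $P_{ij}=-\sigma_{ij}$ for the rigid pairs. A diagonally dominant matrix with diagonal entries $k$ is feasible. Hence the optimum is attained, and an optimal matrix has $|P_{ij}|\le k^2$. By the rank bound we may take $\operatorname{rank}P\le k/2$. Let $L=\ker P$.

*Other pairs.* Put $e_i=x_{b_i}-s_it_i$. For a pair that is not rigid, choose $u,v$ as above with $\xi(u)\xi(v)\sigma_{uv}=-\sigma_{ij}$, and set

$$R_{ij}=-\sigma_{ij}t_it_j-\sigma_{uv}x_ux_v .$$

Both terms are permitted, and they cancel when $\boldsymbol e=0$. With $\Lambda=2k^2+2$ we can therefore write

$$R\doteq\Lambda\sum R_{ij}=\boldsymbol e^TD\boldsymbol e+2\boldsymbol e^TE\boldsymbol t ,$$

where $D$ is symmetric and the spectral norms of $D$ and $E$ are at most $k\Lambda$.

Let $\mu=4k^2\Lambda^2$, so that $\mu I+D\succeq2k^2\Lambda^2I$. Put $M=(\mu I+D)^{-1}E$ and $T=E^TM$. Then $0\preceq T\preceq\frac12I$, $\|M\boldsymbol t\|_\infty\le\frac12\|\boldsymbol t\|_\infty$, and

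$$\boldsymbol t^TT\boldsymbol t+R+\mu\|\boldsymbol e\|_2^2=(\boldsymbol e+M\boldsymbol t)^T(\mu I+D)(\boldsymbol e+M\boldsymbol t). \tag{2.2}$$

*The form.* Let the chosen arc of $C_i$ have $\lambda_i$ edges, and put $\pi_i=\lambda_i\sum(x_u-\sigma x_v)^2$, summed over its edges $uv$ with their signs $\sigma$. Multiply each variable on the arc by the product of the signs between it and $a_i$. The Cauchy–Schwarz inequality then gives $\pi_i\ge e_i^2$, with equality when the signed variables are equally spaced. Define

$$q=\boldsymbol t^T(P+T)\boldsymbol t+R+\mu\sum_i\pi_i .$$

By (2.2), $q\ge\boldsymbol t^TP\boldsymbol t\ge0$. For (a), take $\boldsymbol t=\boldsymbol\tau$ and $\boldsymbol e=-M\boldsymbol\tau$, interpolate along the arcs, and set the remaining variables to zero.

For $i\ne j$, the $(a_i,a_j)$ entry of $\nabla^2q$, multiplied by $-\sigma_{ij}$, is at least $2-1=1$ for a rigid pair. For any other pair it is at least $\Lambda-2k^2-1=1$. All remaining cross terms come from $R$ or the $\pi_i$ and are permitted. The diagonal is nonnegative, and is at least $2\mu$ at each $a_i$.

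Finally, $n\ge2k$ gives $\mu\le64k^6\le n^6$. The arcs contribute at most $4n^7$ to an entry, and the other terms at most $4k^2+3\le2n^2-1$. This proves (b) and (c). □

**Proof of the lower bounds in Theorem 1.** At least one evaluation is always needed, so we may assume $\kappa\ge1$ and $1300n^7\varepsilon\le1$. Translate $\boldsymbol X$ to $[-\frac12,\frac12]^n$, and let $r=6n^{7/2}\varepsilon^{1/2}$.

In the ball of radius $1/3$ of the normed space $(L,\|\cdot\|_\infty)$, choose a maximal set of points $\boldsymbol\tau$ at mutual distance at least $2r$. Comparing volumes shows that it has at least $(6r)^{-\kappa/2}\ge(1300n^7\varepsilon)^{-\kappa/4}$ points. Put

$$f_0=\frac{q}{5n^7},\qquad f_{\boldsymbol\tau}=\frac{q-h_{\boldsymbol\tau}(\boldsymbol t)}{5n^7}.$$

These functions belong to $\mathcal C(\mathbf H)$ by (b) and (c). The minimum of $f_0$ is zero. By (a), the minimum of $f_{\boldsymbol\tau}$ is at most $-r^2/(30n^7)<-\varepsilon$. The wells occupy disjoint sets, so Lemma 3 applies. Letting $\varepsilon\to0$ gives $d(\mathbf H)\ge\kappa/2$. □

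## 3 Exploiting Monotonicity of the Gradient

We first reduce the problem to a grid, using a known vertex bound [12].

**Lemma 5** *If $f\in\mathcal C(\mathbf H)$, $M\ge0$, and $\overline H_{aa}\le M$ for all $a$, then the minimum of $f$ on a cube of width $w$ is at least its least vertex value minus $nMw^2/8$.*

**Proof.** On the cube $\prod[l_a,u_a]$, add $\frac M2\sum_a(x_a-l_a)(u_a-x_a)$ to $f$. The sum is concave in each variable, so it is least at a vertex. The added term is zero at the vertices and never exceeds $nMw^2/8$. □

For the upper bounds in Theorem 1 it thus suffices to minimize $f$ exactly on $G^n$, where

$$G=\{0,1/m,\dots,1\},\qquad m=\lceil\sqrt{n/\varepsilon}\,\rceil .$$

We use two published results.

**Submodular minimization.** A function on $G^p$ with nonpositive mixed second differences is submodular. It can be minimized exactly and deterministically with $\mathcal O((pm)^5)$ evaluations. This is Orlin's algorithm [20], with Schrijver's reduction for lattice families [23].

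**Odd paths** [6, 10]. Let $A$ be a set of vertices in a signed graph, and consider the odd paths that join two distinct vertices of $A$. If at most $j$ of them can be vertex-disjoint, then some set of at most $2j$ vertices meets them all.

Throughout this section $z=3\kappa$. For a vertex set $W$, let $N(W)$ be the set of its neighbors outside $W$, and let $N[W]=W\cup N(W)$.

### 3.1 A Single Clique

After a few variables are fixed, each large clique lies in a balanced block. The argument follows the treatment of clique minors in [10].

**Lemma 6** *For every clique $Q$ with $|Q|\ge z+3$ there are disjoint vertex sets $Z$ and $B$ such that $|Z|\le z$, $Q\subseteq Z\cup B$, the subgraph on $B$ is balanced, and each component of $\Gamma-Z-B$ has at most one neighbor in $B$.*

**Proof.** Choose a maximal family of disjoint odd cycles of length two or three inside $Q$. Suppose it has $j$ members, with vertex set $Z_0$. The clique $Q_0=Q\setminus Z_0$ has no parallel edges and no odd triangles. After reflections, all its edges are even.

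An odd path in $\Gamma-Z_0$ between two vertices of $Q_0$ closes, with an edge of $Q_0$, to an odd cycle. So at most $\kappa-j$ such paths are disjoint, and a set $Z_1$ of at most $2(\kappa-j)$ vertices meets them all. Put $Z=Z_0\cup Z_1$. Then $|Z|\le3j+2(\kappa-j)\le z$.

The clique $Q\setminus Z$ has at least three vertices, so it lies in a 2-connected block $B$ of $\Gamma-Z$. By maximality of a block, each component of $\Gamma-Z-B$ has at most one neighbor in $B$.

Suppose $B$ contained an odd cycle. Menger's theorem would link two vertices of $Q\setminus Z$ to this cycle by disjoint paths in $B$. One of the two arcs of the cycle would complete an odd path between them. This path avoids $Z$, a contradiction. □

### 3.2 Decomposition

There can be exponentially many cliques, and their sets $Z$ need not agree. We organize them by a recursion over sets with small boundary, in the manner of [1]. Decompositions with nearly bipartite pieces are studied in [14]. Here we also allow arbitrarily large unbalanced pieces, provided that their cliques are small.

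Let $\mathcal W$ be the family of nonempty connected vertex sets $W$ with $|N(W)|\le2z+2$. Each such $W$ is a component of $\Gamma-N(W)$, so $|\mathcal W|\le(n+1)^{2z+3}$. Call a clique *large* if it has more than $4z+2$ vertices.

**Lemma 7** *Every $W\in\mathcal W$ has a nonempty subset $Y$ such that all components of $W\setminus Y$ belong to $\mathcal W$ and one of the following holds.*

(a) *The set $Y\cup N(W)$ contains no large clique.*

(b) *The set $Y$ is a disjoint union $Z'\cup B'$, where $|Z'|\le z$, the subgraph on $B'$ is balanced, and each component of $W\setminus Y$ has at most one neighbor in $B'$.*

**Proof.** If $|N(W)|<2z+2$, any single vertex of $W$ gives (a). So assume that $|N(W)|=2z+2$ and that no choice of $Y$ gives (b).

*Each large clique can be cut off.* Let $Q\subseteq N[W]$ be large, and take $Z,B$ from Lemma 6. The set $Y=W\cap(Z\cup B)$ is nonempty because $|Q|>|N(W)|$, and it has the form required in (b). So some component $D$ of $W\setminus Y$ must have $|N(D)|\ge2z+3$.

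Let $D'$ be the component of $\Gamma-Z-B$ containing $D$. Then $|N(D')|\le z+1$, and

$$N(D)\subseteq N(D')\cup\big(N(W)\cap D'\big).$$

Hence at least $z+2$ vertices of $N(W)$ lie in $D'$, and at most $z$ lie outside it. Put

$$A=W\setminus N[D'],\qquad S=N(D')\cup\big(N(W)\setminus D'\big).$$

We have $|S|\le2z+1$ and $N(A)\subseteq S$. Since $Q$ is disjoint from $D'$, we also have $Q\setminus A\subseteq S$. Thus $Q$ meets $A$.

*The cuts can be uncrossed.* We have found a family of nonempty subsets of $W$, each with at most $2z+1$ neighbors, such that every large clique in $N[W]$ meets a member. Choose such a family, possibly empty, with the least total size of its members.

Suppose two members $A$ and $A'$ intersect or are adjacent. Then $A_1=A\setminus N[A']$ and $A_1'=A'\setminus N[A]$ are proper subsets of them. Moreover

$$N(A_1)\subseteq\big(N(A)\setminus A'\big)\cup\big(N(A')\cap A\big),$$

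and symmetrically for $A_1'$. Adding gives

$$|N(A_1)|+|N(A_1')|\le|N(A)|+|N(A')| .$$

We may therefore assume $|N(A_1)|\le2z+1$. A clique that meets $A$ but neither $A_1$ nor $A'$ lies in $N(A)\cup N(A')$, and so is not large. Replacing $A$ by $A_1$, or deleting it if $A_1$ is empty, contradicts minimality.

The members are thus pairwise disjoint and nonadjacent. Let $Y$ be the set of vertices of $W$ in no member. If $Y$ were empty, the connected set $W$ would itself be a member, which is impossible because $|N(W)|=2z+2$. Each component of $W\setminus Y$ is a component of a member, so it has at most $2z+1$ neighbors. No large clique lies in $Y\cup N(W)$, which gives (a). □

### 3.3 The Method

For a vertex set $U$, let $\boldsymbol x^U$ be $\boldsymbol x$ with the coordinates outside $U$ set to zero. The anchored decomposition is

$$f=\sum_Tf_T,\qquad f_T(\boldsymbol x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(\boldsymbol x^U).$$

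The term $f_T$ depends only on the variables in $T$, and vanishes if any of them is zero. If $T$ contains two nonadjacent vertices, then $f_T$ is a sum of mixed second differences in those two variables, and is identically zero. So only cliques contribute.

For $W\in\mathcal W$ define

$$f^W(\boldsymbol x)=\sum_{T\cap W\ne\emptyset}f_T(\boldsymbol x)=f(\boldsymbol x)-f\big(\boldsymbol x^{\{1,\dots,n\}\setminus W}\big).$$

This depends only on the variables in $N[W]$. We compute the tables

$$\varphi_W(\boldsymbol y)=\min_{\boldsymbol x_W\in G^W}f^W(\boldsymbol x_W,\boldsymbol y),\qquad\boldsymbol y\in G^{N(W)} .$$

The components of $\Gamma$ belong to $\mathcal W$. The grid minimum of $f$ is $f(0)$ plus the sum of their one-entry tables.

**Proof of the upper bounds in Theorem 1.** First evaluate $f$ at all grid points with at most $4z+2$ nonzero coordinates. There are at most $(nm+1)^{4z+2}$ of these. Their values determine $f_T$ on the grid for every clique $T$ that is not large.

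Now treat the sets $W\in\mathcal W$ in order of increasing size. Take $Y$ from Lemma 7, and let $g(\boldsymbol x_Y,\boldsymbol y)$ be $f^W$ with the variables in $W\setminus Y$ set to zero. A clique meets at most one component $D$ of $W\setminus Y$. Therefore $f^W=g+\sum_Df^D$, and

$$\varphi_W(\boldsymbol y)=\min_{\boldsymbol x_Y\in G^Y}\Big[g(\boldsymbol x_Y,\boldsymbol y)+\sum_D\varphi_D\big(\boldsymbol x_{N(D)}\big)\Big]. \tag{3.1}$$

The tables $\varphi_D$ are already known, and their arguments are among $\boldsymbol x_Y$ and $\boldsymbol y$.

In case (a), $g$ is a sum of terms $f_T$ with $T\subseteq Y\cup N(W)$. All these terms are known, so (3.1) needs no new evaluations.

In case (b), enumerate $\boldsymbol y$ and $\boldsymbol x_{Z'}$. There are at most $(m+1)^{3z+2}$ choices. For each choice, $g$ is a restriction of $f$ minus a constant. After reflections its mixed derivatives on $B'$ are nonpositive. Each $\varphi_D$ depends on at most one variable of $B'$ and so does not affect the mixed differences. The bracket in (3.1) is thus submodular in $\boldsymbol x_{B'}$, and is minimized with $\mathcal O((nm)^5)$ evaluations.

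The total number of evaluations is

$$\mathcal O\Big((nm+1)^{4z+2}+(n+1)^{2z+3}(m+1)^{3z+2}(nm)^5\Big),$$

with an absolute implied constant. For fixed $n$ this gives $d(\mathbf H)\le\max(4z+2,\,3z+7)\le12\kappa+7$. Since $nm+1\le(9n^3/\varepsilon)^{1/2}$ and $5z+10\le2(8\kappa+5)$, it also gives (1.1). Only the graph $\Gamma$ and the bounds $\overline H_{aa}\le1$ were used. □

### 3.4 Generalizations

**Proof of Corollary 2.** Part (i) follows from the two sides of (1.1). For (ii), note that $d$ is unchanged by positive scaling of $\mathbf H$ and cannot decrease when $\mathbf H$ is widened.

The function is concave in each deleted variable. We may fix these variables at endpoints in all possible ways, at a cost factor of at most $2^n$, and apply the upper bound to the others.

Conversely, the inclusion on the remaining variables contains a positive multiple of a unit inclusion with the same graph. Its hard functions, regarded as independent of the deleted variables, belong to $\mathcal C(\mathbf H)$. □

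The result extends to sums of separately evaluated subfunctions, the setting of [17]. Let $f=f_1+\dots+f_J$, with a unit inclusion for each subfunction. Let $\Gamma$ be the union of their graphs. In the definition of $\kappa$, admit only cliques of a single subfunction's graph. Then (1.1) holds with $\varepsilon/J$ in the upper bound.

Indeed, only admitted cliques contribute to the anchored decomposition, and Section 3 applies with "clique" read in this sense. In Section 2, take the edges $\sigma_{uv}$ from a subfunction in which $Q$ is a clique. Give each cross term of $\pi_i$ to a subfunction that permits it, and give all other terms, including the well, to the chosen subfunction. The lower bound then holds even if each evaluation returns all $J$ values.

## 4 General Inclusions

An inclusion that excludes the zero matrix can carry more than sign information. It may, for example, prove convexity. Define

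$$\delta(\mathbf H)\doteq\sup_{f\in\mathcal C(\mathbf H)}\ \dim\big\{\boldsymbol x\in\boldsymbol X:f(\boldsymbol x)=\underline f(\boldsymbol X)\big\},$$

where $\dim$ is Hausdorff dimension.

For an individual function, it is known that the cost of subdivision is governed by the sizes of its near-optimal sets [4, 18]. We show that, over a whole class $\mathcal C(\mathbf H)$, exact minimizers already determine the worst case. The magnification step in the proof is due to Furstenberg [9].

**Theorem 8** *For every inclusion, $d(\mathbf H)\le\delta(\mathbf H)$, and this bound is achieved by subdivision with Lemma 5. If every entry of $\mathbf H'$ lies in the interior of the corresponding entry of $\mathbf H$, then $d(\mathbf H)\ge\delta(\mathbf H')$. Consequently $d(\mathbf H)=\delta(\mathbf H)$ for almost every $\mathbf H$, with respect to Lebesgue measure on the endpoints.*

**Proof.** *Subdivision.* Let $M\ge1$ bound the absolute values of all endpoints, and put $\gamma=nM/8$. At level $k$, evaluate the vertices of the current dyadic cubes of width $2^{-k}$. Discard each cube whose bound from Lemma 5 exceeds the best value seen, and bisect the rest in every direction. Stop when $\gamma4^{-k}\le\varepsilon$.

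A cube containing a minimizer is never discarded, so the best value is within $\gamma4^{-k}$ of $\underline f(\boldsymbol X)$. Every surviving cube is therefore *good*, meaning that it contains a point where $f\le\underline f(\boldsymbol X)+2\gamma4^{-k}$. Let $P(k)$ be the largest number of good cubes of level $k$ for any $f\in\mathcal C(\mathbf H)$.

For a cube $\boldsymbol Y$ of level $j$ with lowest corner $\boldsymbol c$, the magnified function

$$f_{\boldsymbol Y}(\boldsymbol x)=4^j\big(f(\boldsymbol c+2^{-j}\boldsymbol x)-\underline f(\boldsymbol Y)\big)$$

belongs to $\mathcal C(\mathbf H)$. Good subcubes of $\boldsymbol Y$ become good cubes for $f_{\boldsymbol Y}$, and the parent of a good cube is good. Hence $P(j+k)\le P(j)P(k)$. The limit $\alpha=\lim k^{-1}\log_2P(k)$ thus exists, $P(k)\ge2^{\alpha k}$ for all $k$, and $d(\mathbf H)\le\alpha$.

*Magnification.* We show that $\delta(\mathbf H)\ge\beta$ whenever $0<\beta<\alpha$. For each $k$, take a function with $P(k)$ good cubes, and spread a unit mass $\nu$ uniformly over them. Choose a dyadic cube $\boldsymbol Y$, of level $j\le k$, that maximizes $\nu(\boldsymbol Y)2^{\beta j}$. Comparison with $\boldsymbol X$ gives

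$$1\le\nu(\boldsymbol Y)2^{\beta j}\le2^{n(k-j)}\,2^{-\alpha k}\,2^{\beta k},$$

so $k-j\to\infty$ as $k\to\infty$.

Let $g_k=f_{\boldsymbol Y}$, and let $\nu_k$ be the magnified and normalized restriction of $\nu$ to $\boldsymbol Y$. This measure is carried by good cubes of level $k-j$. By the choice of $\boldsymbol Y$, it gives mass at most $2^{-\beta i}$ to each dyadic cube of level $i\le k-j$.

If $\nabla_ag_k$ has a strict sign throughout $\boldsymbol X$, subtract $\min|\nabla_ag_k|$ times $x_a$ or $1-x_a$, according to the sign. This lowers $g_k$ but preserves its Hessian and its minimum of zero, so good cubes stay good. After this has been done for all $a$, each gradient component vanishes somewhere and is therefore bounded by $nM$.

Along a subsequence, $g_k$ converges in $C^1$ to some $g\in\mathcal C(\mathbf H)$, and $\nu_k$ converges weakly to a probability measure. The limit measure is carried by the minimizers of $g$, and gives mass $\mathcal O(r^\beta)$ to every ball of radius $r$. The mass distribution principle [7] shows that the minimizers have dimension at least $\beta$.

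*Lower bound.* Let $f_0\in\mathcal C(\mathbf H')$ have a set of minimizers of dimension greater than $\beta$. Hausdorff dimension is at most lower box dimension [7]. So for all small $r$ there are $r^{-\beta}$ minimizers $\boldsymbol\tau$ at mutual sup-norm distance at least $2r$. For a fixed small $\eta>0$, the functions $f_0-\eta h_{\boldsymbol\tau}$, with (2.1) taken in all $n$ variables, belong to $\mathcal C(\mathbf H)$. Lemma 3 with $r^2=7\varepsilon/\eta$ gives $d(\mathbf H)\ge\beta$.

*Almost every inclusion.* We may restrict attention to inclusions with nondegenerate entries. If $d(\mathbf H)<u<\delta(\mathbf H)$ with $u$ rational, the lower bound places $\mathbf H$ on the boundary of the set $\{\delta>u\}$. This set is preserved by widening. Its boundary therefore meets each line along which all entries are widened equally in at most one point. By Fubini's theorem the boundary has measure zero, and there are countably many $u$. □

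For quadratic functions, the number of negative eigenvalues controls the difficulty of approximation [25]. One might expect an eigenvalue count to control $d(\mathbf H)$ as well. It does not.

**Proposition 9** *Let $c=2000$, and let $\mathbf H$ have diagonal entries $[1-c/n,\,c]$ and off-diagonal entries $[-c/n,\,c/n]$. Every symmetric matrix in $\mathbf H$ has at most $c^2$ nonpositive eigenvalues, but $d(\mathbf H)\ge n/28$.*

**Proof.** Each such matrix dominates $I+E$ for a symmetric $E$ of Frobenius norm at most $c$. This gives the first claim.

A greedy choice, with Hoeffding's inequality, gives a set $V\subseteq\{\pm1\}^n$ of at least $e^{n/8}$ vectors, any two of which differ in at least $n/4$ places. For $\boldsymbol v\in V$ put

$$S_{\boldsymbol v}(\boldsymbol x)=\frac1n\sum_a\Big(\sqrt{1+(x_a-v_a)^2}-1\Big),\qquad A_{\boldsymbol v}(\boldsymbol x)=\boldsymbol v\cdot\boldsymbol x-\frac n2 .$$

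The sets $\{S_{\boldsymbol v}\le1/10\}$ are disjoint, because $S_{\boldsymbol v}+S_{\boldsymbol v'}\ge(\sqrt2-1)/2>1/5$. On such a set Jensen's inequality gives $\|\boldsymbol x-\boldsymbol v\|_1\le n/2$. Hence $0\le A_{\boldsymbol v}\le n$ and $\|\boldsymbol x\|_1\le3n/2$ there.

Let $\chi$ be a nonincreasing, piecewise quadratic $C^1$ function that is $1$ on $[0,1/20]$ and $0$ on $[1/10,\infty)$, with $|\chi'|\le40$ and $|\chi''|\le1600$. Define

$$F_1=\tfrac12\|\boldsymbol x\|_2^2-\sum_{\boldsymbol v}A_{\boldsymbol v}\,\chi(S_{\boldsymbol v}).$$

Since $\frac12\|\boldsymbol x\|_2^2-A_{\boldsymbol v}=\frac12\|\boldsymbol x-\boldsymbol v\|_2^2$, we have $F_1\ge0$. Also $F_1=\frac12\|\boldsymbol x\|_2^2$ for $\|\boldsymbol x\|_1\ge3n/2$, and $F_1=\frac12\|\boldsymbol x-\boldsymbol v\|_2^2$ for $\|\boldsymbol x-\boldsymbol v\|_1\le n/20$. By the product rule, $\nabla^2F_1$ is a diagonal matrix with entries in $[1,41]$, plus a matrix with entries of absolute value at most $1680/n$. So it stays in a fixed inclusion $\mathbf H'$ interior to $\mathbf H$.

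We now repeat the construction inside each of the small balls. Let $\rho=1/30$. Inductively, $F_k$ equals $\frac12\|\boldsymbol x-\boldsymbol p\|_2^2$ on the disjoint balls $\|\boldsymbol x-\boldsymbol p\|_1\le\frac32n\rho^k$, where

$$\boldsymbol p=\boldsymbol v_1+\rho\boldsymbol v_2+\dots+\rho^{k-1}\boldsymbol v_k,\qquad\boldsymbol v_i\in V .$$

Obtain $F_{k+1}$ by replacing $F_k$ on each such ball with $\rho^{2k}F_1((\boldsymbol x-\boldsymbol p)/\rho^k)$.

These functions are nonnegative and have Hessians in $\mathbf H'$. They converge in $C^1$ to a function that vanishes at every infinite sum $\sum_{k\ge1}\rho^{k-1}\boldsymbol v_k$. The sums form a self-similar subset of $[-2,2]^n$ with disjoint pieces, whose dimension is $\ln|V|/\ln30\ge n/28$ [7]. Rescaling to $\boldsymbol X$ and applying Theorem 8 completes the proof. □

## 5 Discussion

Theorems 1 and 8 show when strong bounds can improve the worst-case exponent. For almost every inclusion they cannot, since plain subdivision is already optimal. Inclusions containing the zero matrix are different. They admit constant functions, on which that subdivision method discards nothing and has exponent $n$. Exploiting the monotonicity of the gradient lowers the exponent to at most $12\kappa+7$. For unit inclusions, no method can lower it below $\kappa/2$.

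The bounds concern evaluations. In case (a) of Lemma 7, the arithmetic in (3.1) may take exponential time. This cannot be avoided in general unless $\mathrm P=\mathrm{NP}$, since triangle-free patterns have $\kappa\le1$ and already encode maximum cut. When every pair of variables is adjacent, it suffices to delete a maximal family of disjoint odd cycles of length at most three and enumerate their at most $3\kappa$ variables. The arithmetic is then also polynomial for fixed $\kappa$. Our lower bounds apply to methods that use point information and the inclusion, and not to methods that inspect a formula for $f$.

We have not determined the best constants relating $d(\mathbf H)$ to $\kappa$. Nor have we characterized $d(\mathbf H)$ on the null set of inclusions that exclude the zero matrix and fall outside the equality case of Theorem 8. For these, the upper bounds $12\kappa+7$ and $\delta(\mathbf H)$ both remain valid.
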